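# A SHARP $\varepsilon^{-9/4}$ COMPLEXITY BOUND FOR A RIEMANNIAN NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of the Riemannian Newton algorithm of Zhao, Bai, and Jin on objectives with a Lipschitz Hessian. The algorithm reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-9/4})$ iterations, and this order is attained. It can therefore be slower than steepest descent, which needs $O(\varepsilon^{-2})$ iterations. Slow examples exist for every matrix size $n\ge7$ and every number $1\le k<n$ of orbitals. They consist of the total energy with the tridiagonal Laplacian plus a specially constructed density functional of uniformly bounded $C^{2,1}$ norm. They can be built for conjugate gradient, preconditioned, or exact inner solves. The lower bound does not concern the original quartic energy: on a fixed analytic objective, each run needs only $O(\varepsilon^{-5/4})$ iterations. One additional descent test gives $O(\varepsilon^{-2})$ in general and leaves the method unchanged near nondegenerate minimizers.

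**Keywords.** Nonlinear eigenvalue problem, Riemannian Newton algorithm, worst-case complexity, Grassmann manifold

**AMS subject classifications.** 49M15, 65F15, 65K05, 90C60

## 1. Introduction

This paper concerns the cost of finding an approximate stationary point of

$$\min_{X\in\mathbb R^{n\times k}} E_\Phi(X):=\frac12\mathrm{tr}(X^TLX)+\frac\alpha4\rho(X)^TL^{-1}\rho(X)+\Phi(\rho(X))\quad\text{s.t.}\quad X^TX=I_k. \tag{1.1}$$

Here $L=\mathrm{tridiag}(-1,2,-1)$, $\alpha>0$, and $\rho(X)=\mathrm{diag}(XX^T)\in[0,1]^n$ is the density. The function $\Phi$ plays the role of a possibly nonlocal exchange-correlation energy. Stationary points solve the nonlinear eigenvalue problem

$$H(X)X=X\Lambda_k,\qquad H(X)=L+\mathrm{Diag}\big(\alpha L^{-1}\rho(X)+2\nabla\Phi(\rho(X))\big).$$

For $\Phi=0$, Zhao, Bai, and Jin [22] proposed a Newton algorithm on the Grassmann manifold. It solves the Newton equation inexactly by the conjugate gradient (CG) method, applies a descent test, falls back on the negative gradient if necessary, and backtracks. The same residual and descent tests appear in Qi and Sun [17], and a related safeguard appears in [9].

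Theorems 4.1 and 4.6 of [22] give global convergence and a local quadratic rate. Their proofs do not use the particular form of the energy, and they give no bound on the number of iterations. The authors suggest preconditioning the CG method and applying the algorithm to the energies of electronic structure theory.

Iteration bounds are known for other methods. To reach gradient norm $\varepsilon$, Riemannian steepest descent and trust-region methods need $O(\varepsilon^{-2})$ iterations [6], and cubic regularization needs $O(\varepsilon^{-3/2})$ [3]. The closest lower bounds are due to Cartis, Gould, and Toint [7, 8]. They show that Newton's method may need of order $\varepsilon^{-2}$ iterations when the Hessian is Lipschitz along the path of the iterates. Their example in [8] with a globally Lipschitz Hessian gives $\varepsilon^{-3/2}$. Wright [20] remarks that it is unclear whether one function can force the basic Newton method beyond $\varepsilon^{-2}$ iterations for arbitrary $\varepsilon$. Without a safeguard, Newton's method with a line search may fail altogether [14, 15]. We know of no earlier lower bound beyond $\varepsilon^{-2}$ for the safeguarded method of [17, 22].

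We show that the exact exponent for this method, on objectives with a Lipschitz Hessian, is $9/4$. If $g_j$ denotes the gradient at the $j$th iterate, then

$$\sum_{j\ge0}\ \min_{i\le j}\|g_i\|^{9/4}<\infty$$

(Theorem 4.4). Conversely, let $n\ge7$ and $1\le k<n$, and let $a_j\ge0$ be any nonincreasing sequence with $\sum a_j^{9/4}<\infty$. Then there are a function $\Phi$ with globally Lipschitz Hessian, a starting point, and $c>0$ such that $\|g_j\|\ge c\,a_j$ for all $j$ (Theorem 6.2).

In these runs the Hessian is positive definite at every iterate, and the fallback is never used. The construction works for every deterministic inner solver covered by Definition 3.2, with $\Phi$ depending on the solver. Hence preconditioning does not improve the exponent. The construction also works in $\mathbb R^6$. It does not give a lower bound for $\Phi=0$; see Corollary 4.6.

Several ingredients come from earlier work. Prescribing derivatives at the iterates and interpolating is the method of [7, 8]. Doing so in response to the algorithm is the resisting oracle of [16], and oscillating damped Newton steps occur in [14, 15]. To fit a long run into a compact manifold we use Whitney's function that is nonconstant on an arc of critical points [19], obtained from Assouad's embedding as in Hajłasz [12]. In the upper bound we count a reduction of the gradient as progress, as is done for regularized Newton methods (see, e.g., [21]).

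Section 2 collects the tools, and section 3 states the algorithm. The upper bounds are proved in section 4. Section 5 constructs the slow runs in a chart, section 6 realizes them for problem (1.1), and section 7 concludes.

## 2. Preliminaries

Our terminology for manifolds follows [2, 5]. We write $\|\cdot\|$ for Riemannian norms and $|\cdot|$ for Euclidean norms in coordinates. The $C^{2,1}$ norm of a function is the largest of the suprema of its partial derivatives of order at most two, in absolute value, and the Lipschitz constants of those of order two.

The energy $E_\Phi$ is a function on the Grassmann manifold $\mathcal Q$ of $k$-dimensional subspaces of $\mathbb R^n$. A tangent vector at $[X]=\mathrm{span}(X)$ is represented by a matrix $Z$ with $X^TZ=0$, with the Frobenius norm. The retraction of [22] is $R_{[X]}(Z)=\mathrm{span}(X+Z)$. If $Z=U\Sigma V^T$ is a compact singular value decomposition, the geodesic formula of [10] gives $R_{[X]}(Z)=\mathrm{Exp}_{[X]}(U\arctan(\Sigma)V^T)$ and

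$$\mathrm{dist}\big(R_{[X]}(Z),\mathrm{Exp}_{[X]}(Z)\big)\le\|\Sigma-\arctan\Sigma\|_F\le\tfrac13\|Z\|^3. \tag{2.1}$$

We need three classical results. The first is Assouad's embedding of a snowflaked interval [4, Proposition 4.4].

**LEMMA 2.1.** *There are a curve $\gamma:[0,1]\to\mathbb R^4$ with $\gamma(0)=0$ and a constant $A\ge1$ such that*

$$A^{-1}|s-s'|^{1/3}\le|\gamma(s)-\gamma(s')|\le A|s-s'|^{1/3},\qquad s,s'\in[0,1].$$

The second is a special case of Whitney's extension theorem [18, Chapter VI, Theorem 4].

**LEMMA 2.2.** *Let $F\subset\mathbb R^4$ be compact, and let $\psi:F\to\mathbb R$ satisfy $|\psi(z)-\psi(z')|\le C|z-z'|^3$. Then $\psi$ has an extension in $C^{2,1}(\mathbb R^4)$ whose first and second derivatives vanish on $F$.*

We apply this to $\psi(\gamma(s)):=-s$ and fix the extension $\psi$. By Taylor's theorem, there is a constant $A_1$ with

$$|\psi(z)+s|\le A_1|z-\gamma(s)|^3,\qquad z\in\mathbb R^4,\ s\in[0,1]. \tag{2.2}$$

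The third is the Morse lemma with parameters [13, Appendix C.6].

**LEMMA 2.3.** *Let $T(p,q)$ be smooth near the origin, with $\partial_pT(0)=0$ and $\partial_p^2T(0)$ positive definite. Then there is a smooth local change of coordinates $(p,q)\mapsto(\tilde p,q)$, fixing the origin, such that $T=\frac12|\tilde p|^2+T_0(q)$ with $T_0$ smooth.*

The last lemma will turn finite parts of our examples into polynomials.

**LEMMA 2.4.** *Let $\Phi\in C^{2,1}(\mathbb R^n)$, and let $P\subset[0,1]^n$ be finite. There is a polynomial that agrees with $\Phi$ to second order at every point of $P$ and whose $C^{2,1}([0,1]^n)$ norm is bounded in terms of $n$ and $\|\Phi\|_{C^{2,1}}$ alone.*

*Proof.* Mollify $\Phi$ and approximate the result by polynomials in $C^3([0,1]^n)$. This gives polynomials $\Phi_l\to\Phi$ in $C^2([0,1]^n)$ whose third partial derivatives are bounded by $\|\Phi\|_{C^{2,1}}+1$. Correct the values and the first two derivatives of $\Phi_l$ on $P$ using a fixed Hermite interpolation basis. The coefficients of the correction tend to zero, so its $C^3$ norm is at most $1$ for large $l$. □

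## 3. Riemannian Newton Algorithm

Let $f$ be a $C^2$ function on a Riemannian manifold $\mathcal M$ with a smooth retraction $R$. Write $g_j=\mathrm{grad}f(x_j)$ and $\mathcal H_j=\mathrm{Hess}f(x_j)$. The following is Algorithm 3.2 of [22], with the inner solver left open. Arithmetic is exact throughout.

**ALGORITHM 3.1.**

**Step 0.** Choose $x_0\in\mathcal M$, $\beta,\eta\in(0,1)$, and $\sigma\in(0,1/2]$. Set $j:=0$.

**Step 1.** Put $\eta_j:=\min\{\eta,\|g_j\|\}$, and apply an inner solver to $\mathcal H_j\Delta=-g_j$. If it returns a vector $\Delta$ with

$$\|\mathcal H_j\Delta+g_j\|\le\eta_j\|g_j\| \tag{3.1}$$

and

$$\langle g_j,\Delta\rangle\le-\eta_j\|\Delta\|^2, \tag{3.2}$$

set $\Delta_j:=\Delta$ (a *Newton iteration*). Otherwise set $\Delta_j:=-g_j$ (a *gradient iteration*).

**Step 2.** Let $\tau_j$ be the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ with

$$f(R_{x_j}(\tau\Delta_j))-f(x_j)\le\sigma\tau\langle g_j,\Delta_j\rangle. \tag{3.3}$$

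**Step 3.** Set $x_{j+1}:=R_{x_j}(\tau_j\Delta_j)$, increase $j$ by one, and return to Step 1.

If $g_j=0$, the sequence is taken to be constant from then on. Let

$$N(\varepsilon):=\min\{j:\|g_j\|\le\varepsilon\},$$

and let $N_f(\varepsilon)$ be the number of trial points tested in (3.3) during the first $N(\varepsilon)$ iterations.

The upper bounds hold for any inner solver. The lower bounds hold for the following class.

**DEFINITION 3.2.** *An inner solver is* admissible *if it has two properties.*

(i) *It is deterministic, and it depends on the objective only through the values and first two derivatives of $f$ at the iterates and trial points generated so far. When $f=E_\Phi$, it may also use the corresponding data of $\Phi$.*

(ii) *It returns a vector satisfying* (3.1) *whenever $\mathcal H_j$ is positive definite.*

The CG solver of [22] is admissible, since CG solves a positive definite system in finitely many steps. So are a direct solver and CG with any positive definite preconditioner built from the data in (i).

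## 4. Upper Bounds

**ASSUMPTION 4.1.** *There is $\kappa\ge1$ that bounds $|f|$, $\|\mathrm{grad}f\|$, and $\|\mathrm{Hess}f\|$ on $\mathcal M$, and such that for all $x\in\mathcal M$ and $\xi\in T_x\mathcal M$,*

$$f(R_x(\xi))\le f(x)+\langle\mathrm{grad}f(x),\xi\rangle+\tfrac12\langle\mathrm{Hess}f(x)[\xi],\xi\rangle+\kappa\|\xi\|^3, \tag{4.1}$$

$$\|\mathrm{grad}f(R_x(\xi))\|\le\|\mathrm{grad}f(x)+\mathrm{Hess}f(x)[\xi]\|+\kappa\|\xi\|^2. \tag{4.2}$$

Every function on $\mathcal Q$ with Lipschitz Hessian satisfies this assumption. For $\|\xi\|\le1$, use Taylor's theorem along geodesics [5, section 10.4] and (2.1). For $\|\xi\|>1$, use the bounds on $f$ and its derivatives. For $E_\Phi$, the constant $\kappa$ depends only on $n,k,\alpha$ and a bound for $\|\Phi\|_{C^{2,1}([0,1]^n)}$. The assumption also holds for compactly supported $C^{2,1}$ functions on a Euclidean space with $R_x(\xi)=x+\xi$.

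Assumption 4.1 is in force throughout this section. The positive constants $c,C$ depend only on $\kappa,\beta,\eta,\sigma$. Put

$$r_j:=\|\Delta_j\|,\qquad D_j:=-\langle g_j,\Delta_j\rangle .$$

### 4.1. The general bound

We first estimate the stepsize.

**LEMMA 4.2.** *Let $g_j\ne0$. A gradient iteration has $\tau_j\ge c$. A Newton iteration has $0<r_j\le\kappa/\eta$ and*

$$\tau_j\ge c\min\big\{1,(D_j/r_j^3)^{1/2}\big\}\ge c\min\big\{1,(\eta_j/r_j)^{1/2}\big\}. \tag{4.3}$$

*Proof.* By (4.1) and $\sigma\le1/2$, the test (3.3) holds as soon as

$$\tfrac12\tau\langle\mathcal H_j\Delta_j,\Delta_j\rangle+\kappa\tau^2r_j^3\le\tfrac12D_j. \tag{4.4}$$

In a gradient iteration, $D_j=r_j^2$ and $r_j\le\kappa$, so (4.4) holds for all $\tau\le c$.

In a Newton iteration, (3.2) gives $r_j\le\|g_j\|/\eta_j\le\kappa/\eta$, and (3.1) gives $(1-\eta)\|g_j\|\le\kappa r_j$. Using both tests again,

$$\langle\mathcal H_j\Delta_j,\Delta_j\rangle\le D_j+\eta_j\|g_j\|r_j\le D_j+\frac{\kappa}{1-\eta}\eta_jr_j^2\le CD_j .$$

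Hence (4.4) holds for $\tau\le c\min\{1,(D_j/r_j^3)^{1/2}\}$. Backtracking loses at most a factor $\beta$. The last inequality in (4.3) follows from (3.2). □

A Newton iteration may reduce $f$ very little. The next lemma also accounts for its effect on the gradient.

**LEMMA 4.3.** *Let $0<\varepsilon\le\eta$, and suppose that $\|g_j\|>\varepsilon$ for $i\le j\le i'$. Then*

$$i'-i\le C\varepsilon^{-9/4}\big(f(x_i)-f(x_{i'})+\varepsilon^2\log(\kappa/\varepsilon)\big).$$

*Proof.* Let $\omega:=\sigma/(4\kappa^2)$ and

$$\Psi_j:=f(x_j)+\omega\varepsilon^2\log\|g_j\| .$$

Fix $j$ with $i\le j<i'$, and note that $\eta_j\ge\varepsilon$.

In a Newton iteration, (3.2) and (3.3) give $f(x_j)-f(x_{j+1})\ge\sigma\tau_j\varepsilon r_j^2$. By (4.2) and (3.1),

$$\|g_{j+1}\|\le\big(1-(1-\eta)\tau_j\big)\|g_j\|+\kappa\tau_jr_j^2 .$$

Thus $\log(\|g_{j+1}\|/\|g_j\|)\le-(1-\eta)\tau_j+\kappa\tau_jr_j^2/\varepsilon$. Since $\omega\kappa\le\sigma/2$, we obtain

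$$\Psi_j-\Psi_{j+1}\ge c\,\tau_j\,(\varepsilon r_j^2+\varepsilon^2). \tag{4.5}$$

If $r_j\le\varepsilon^{1/2}$, then (4.3) gives $\tau_j\varepsilon^2\ge c\varepsilon^{9/4}$. If $r_j>\varepsilon^{1/2}$, it gives $\tau_j\varepsilon r_j^2\ge c(\varepsilon r_j)^{3/2}\ge c\varepsilon^{9/4}$.

In a gradient iteration, $f(x_j)-f(x_{j+1})\ge\sigma\tau_j\varepsilon^2$, and (4.2) gives $\|g_{j+1}\|\le(1+2\kappa^2\tau_j)\|g_j\|$. Therefore

$$\Psi_j-\Psi_{j+1}\ge\tfrac12\sigma\tau_j\varepsilon^2\ge c\varepsilon^2. \tag{4.6}$$

In all cases $\Psi_j-\Psi_{j+1}\ge c\varepsilon^{9/4}$. Sum over $j$ and use $\|g_i\|/\|g_{i'}\|\le\kappa/\varepsilon$. □

**THEOREM 4.4.** *Under Assumption* 4.1, *every run of Algorithm* 3.1 *satisfies*

$$\sum_{j\ge0}\ \min_{i\le j}\|g_i\|^{9/4}\le C. \tag{4.7}$$

*Moreover, $N(\varepsilon)\le C\varepsilon^{-9/4}$ and $N_f(\varepsilon)\le C\varepsilon^{-9/4}\log(1/\varepsilon)$ for $0<\varepsilon\le\eta$.*

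*Proof.* Let $\varepsilon_m:=2^{-m}\eta$ and $T_m:=N(\varepsilon_m)$ for $m\ge0$, and let $T_{-1}:=0$. By Lemma 4.3, each $T_m$ is finite and

$$T_m-T_{m-1}\le1+C\varepsilon_m^{-9/4}\big(f(x_{T_{m-1}})-f(x_{T_m})+\varepsilon_m^2\log(\kappa/\varepsilon_m)\big). \tag{4.8}$$

For $T_{m-1}\le j<T_m$ we have $\min_{i\le j}\|g_i\|\le C\varepsilon_m$. For indices outside all these blocks the minimum is zero. Multiplying (4.8) by $\varepsilon_m^{9/4}$ and summing over $m$ proves (4.7).

The first $N(\varepsilon)$ terms of (4.7) exceed $\varepsilon^{9/4}$, which bounds $N(\varepsilon)$. For $j<N(\varepsilon)$, Lemma 4.2 gives $\tau_j\ge c\varepsilon^{1/2}$, so each line search tests $O(\log(1/\varepsilon))$ points. □

The terms in (4.7) are nonincreasing, so each fixed run has $N(\varepsilon)=o(\varepsilon^{-9/4})$. The same distinction between fixed and $\varepsilon$-dependent instances arises for other methods [11].

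### 4.2. Two cases with a better bound

The first case uses a descent test of the type in [9], with exponent three.

**COROLLARY 4.5.** *Suppose that Step* 1 *accepts $\Delta$ only if it also satisfies $\langle g_j,\Delta\rangle\le-\|\Delta\|^3$. Then $N(\varepsilon)\le C\varepsilon^{-2}$ for $0<\varepsilon\le\eta$. The same bound holds for steepest descent, that is, for $\Delta_j\equiv-g_j$. Near a stationary point with positive definite Hessian, the additional test follows from* (3.1).

*Proof.* For both methods, Lemma 4.2 gives $\tau_j\ge c$. Then (4.5) and (4.6) give $\Psi_j-\Psi_{j+1}\ge c\varepsilon^2$, and summation gives the bound.

Near the stationary point, let $\lambda>0$ bound the eigenvalues of $\mathcal H_j$ from below. Then (3.1) implies $c\|g_j\|\le\|\Delta\|\le2\|g_j\|/\lambda$, and

$$-\langle g_j,\Delta\rangle\ge\lambda\|\Delta\|^2-\|g_j\|^2\|\Delta\|\ge\|\Delta\|^3$$

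once $\|g_j\|$ is small. □

The second case includes the energy $E_0$ of [22].

**COROLLARY 4.6.** *If $f$ is real analytic on $\mathcal Q$, then each run of Algorithm* 3.1 *has $N(\varepsilon)=O(\varepsilon^{-5/4})$, with a constant that depends on $f$ and on the run.*

*Proof.* Let $f_\infty:=\lim f(x_j)$. The Łojasiewicz gradient inequality (see [1]) implies that each point of the level set $\{f=f_\infty\}$ has a neighborhood on which $|f-f_\infty|\le C'\|\mathrm{grad}f\|$ for some $C'$. By compactness, one such inequality holds at all sufficiently late iterates. Thus $f(x_{T_{m-1}})-f(x_{T_m})=O(\varepsilon_m)$, and (4.8) gives $T_m=O(\varepsilon_m^{-5/4})$. □

## 5. Lower Bound

Let $\mathcal M$ have dimension $d\ge6$. We work in a chart with coordinates

$$x=(u,w),\qquad u\in\mathbb R^{d-5},\qquad w=(y,z)\in\mathbb R\times\mathbb R^4,$$

defined near the origin. In these coordinates,

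$$R_x(\xi)=x+\xi+Q_x(\xi)+O(|\xi|^3), \tag{5.1}$$

where $Q_x$ is a vector-valued quadratic form depending smoothly on $x$. Let $Q_x^u$ be its $u$-component, and let $e_y$ be the coordinate vector of $y$. We require the retraction to leave the set $\{u=0\}$ at second order.

**ASSUMPTION 5.1.** $\vartheta:=|Q_0^u(e_y)|>0$.

This can always be arranged. Replacing the coordinate $u_l$ by $u_l+y^2$, for any one index $l$, leaves $e_y$ unchanged at the origin and changes $Q_0^u(e_y)$ by a unit vector.

The objective will have the form $f=\frac12|u|^2+\phi(w)$. At a scale $t=\beta^m$, most iterations will have the following orders of magnitude.

| Gradient | Newton direction | Stepsize | Step length | Decrease of $f$ |
|---|---|---|---|---|
| $t^4$ | $t^2$ | $t$ | $t^3$ | $t^9$ |

These short steps zigzag across a strip of width of order $t^3$, and each multiplies $u$ by about $1-t$. After about $1/(2t)$ of them, a full Newton step jumps to another strip. By Assumption 5.1, this step restores $|u|$ to order $t^4$. Meanwhile $z$ moves along the arc $\gamma$, where $\psi$ supplies the decrease of $f$ without creating a gradient.

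### 5.1. Target points and the base function

Fix a closed coordinate ball $U$ about the origin on which $\vartheta/2\le|Q_x^u(e_y)|\le2\vartheta$. Choose $\Lambda\ge1$ so that on $U$ the Riemannian and Euclidean norms of vectors, and those of covectors, differ by at most a factor $\Lambda$. Choose $s_*\in(0,1]$ so that $(0,0,\gamma(s))$ is interior to $U$ for $0\le s\le s_*$. Set

$$b=\frac{\beta(1-\beta)}{12},\qquad c_0=\frac{\vartheta\beta^2(1-\beta)^2}{12},\qquad C_0=\frac{6\vartheta}{\beta^4},\qquad M=2\Lambda^3C_0,$$

$$c_1=\min\Big\{\frac1{3A},\,b(1-\beta)\Big\},\qquad C_1=C_0^2+M(A+2)^2+1,\qquad K_1=C_0^2+C_1 .$$

A constant $K_2$ is chosen in Lemma 5.5. After that we choose a large integer $m_0$, so that all scales $t\le\beta^{m_0}$ are small. All $O$ and $o$ estimates refer to $t\to0$. They are uniform in $j$, $m_0$, the inner solver, and the sequence introduced next.

Let $a_0\ge a_1\ge\dots\ge0$ satisfy $\sum a_j^{9/4}\le1$. For $m\ge m_0$ put

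$$N_m:=\#\{j:\beta^{4m_0}a_j>\beta^{4(m+1)}\},\qquad n_m:=\lfloor\beta^mN_m\rfloor+1 .$$

We build a sequence of target values for $y$.

- For $i\ge2m_0$, *strip $i$* has scale $t=\beta^{\lfloor i/2\rfloor}$ and two *edges* $\beta^i\pm bt^3$.
- A *round* in strip $i$ is a list of $\lfloor1/(2t)\rfloor+1$ numbers that alternate between its edges, beginning with the upper one.
- *Level $m$* consists of $2n_m$ rounds, in the strips $2m,\,2m+1,\,\dots,\,2m,\,2m+1$.

Concatenating the levels $m_0,m_0+1,\dots$ gives a sequence $y_0^*,y_1^*,\dots$. Let $t_j$ be the scale of the strip of $y_j^*$, so that $t_{j+1}\in\{t_j,\beta t_j\}$. Call step $j$ *short* if $j$ and $j+1$ belong to the same round, and *long* otherwise. Define

$$h_j:=\begin{cases}t_j&\text{if step $j$ is short},\\1&\text{if step $j$ is long},\end{cases}\qquad s_0:=0,\qquad s_{j+1}:=s_j+h_jt_j^8 .$$

The number $h_j$ will be the stepsize chosen by the algorithm.

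A round at scale $t$, including the long step that leaves it, increases $s_j$ by at most $\frac32t^8$. Exchanging the order of summation gives

$$\sum_{m\ge m_0}\beta^{9m}N_m\le\sum_j\frac{(\beta^{4m_0}a_j)^{9/4}}{\beta^9(1-\beta^9)}\le\frac{\beta^{9m_0}}{\beta^9(1-\beta^9)} .$$

Consequently, for large $m_0$,

$$\sup_js_j\le3\sum_{m\ge m_0}\big(\beta^{9m}N_m+\beta^{8m}\big)\le s_* .$$

We also have

$$t_j^4\ge\beta^{4m_0}a_j\qquad\text{for all }j. \tag{5.2}$$

In level $m_0$ this holds because $a_j\le1$. Each level $m$ contains at least $n_m\beta^{-m}\ge N_m$ indices. So an index $j$ in level $m>m_0$ satisfies $j\ge N_{m-1}$, and monotonicity of $(a_j)$ gives $\beta^{4m_0}a_j\le\beta^{4m}$.

Define target points and closed balls in $\mathbb R^5$ by

$$p_j:=(y_j^*,\gamma(s_j)),\qquad\mathcal B_j:=\{w:|w-p_j|\le c_1t_j^3\}.$$

The balls are pairwise disjoint. Indeed, for $i<j$ we have $t_j\le t_i$ and $|p_i-p_j|\ge A^{-1}(s_j-s_i)^{1/3}\ge A^{-1}t_i^3$.

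The intervals $I_i:=\{y:|y-\beta^i|\le\frac12(1-\beta)\beta^i\}$ are also pairwise disjoint. If strip $i$ has scale $t$, then $I_i$ has half-width at least $6bt^2$. It therefore contains the $y$-projection of every ball belonging to that strip.

Let $S$ be the closed set consisting of all edges and the points $-1,0,1$. On each component $(y',y'')$ of $[-1,1]\setminus S$ put

$$W(y):=\frac{(y-y')^3(y''-y)^3}{(y''-y')^3},$$

and put $W:=0$ elsewhere. Each piece vanishes to second order at its endpoints, and its third derivative is bounded by an absolute constant. Hence $\|W\|_{C^{2,1}}$ is bounded by an absolute constant, and $W,W',W''$ vanish on $S$. Moreover,

$$W(y)\ge\tfrac18\,\mathrm{dist}(y,S)^3,\qquad|y|\le1. \tag{5.3}$$

The base function is

$$f_\circ(x):=\tfrac12|u|^2+\phi_\circ(w),\qquad\phi_\circ(y,z):=K_1\psi(z)+K_2W(y).$$

At $p_j$, the function $\phi_\circ$ equals $-K_1s_j$ and its first and second derivatives vanish. Thus, for $|w-p_j|\le t_j^{7/2}$,

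$$\phi_\circ(w)=-K_1s_j+o(t_j^9),\qquad\partial\phi_\circ(w)=O(t_j^7),\qquad\partial^2\phi_\circ(w)=O(t_j^{7/2}). \tag{5.4}$$

### 5.2. Analysis of one iteration

Fix $j$ and write $t=t_j$. Throughout this subsection, $x_j=(u_j,w_j)$ is a point with

$$|w_j-p_j|\le t^{7/2},\qquad c_0t^4\le|u_j|\le C_0t^4. \tag{5.5}$$

Put

$$v:=\frac{p_{j+1}-w_j}{h_j},\qquad\mu:=Mt^4 .$$

For a short step, $|p_{j+1}-p_j|\le(2b+A)t^3$. For a long step,

$$v=\ell e_y+O(t^{8/3}),\qquad\beta(1-\beta)t^2\le|\ell|\le t^2, \tag{5.6}$$

where $\ell$ is the difference of the centers of the two strips. In both cases $|v|\le(A+2)t^2$.

In coordinates, the Riemannian Hessian is the bilinear form with matrix $\partial^2f-\sum_l\Gamma^l\partial_lf$, where the $\Gamma^l$ are the symmetric matrices of Christoffel symbols. Let

$$\zeta:=(u_j,-\mu v),\qquad G:=\sum_l\Gamma^l(x_j)\zeta_l=O(t^4),$$

and let $G_{ww}$ be the $(w,w)$ block of $G$. We prescribe

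$$\partial\phi(w_j)=-\mu v,\qquad\partial^2\phi(w_j)=\mu I+G_{ww}. \tag{5.7}$$

These data do not involve $K_2$. They can be imposed by a small local correction.

**LEMMA 5.2.** *There is a smooth function $\varphi_j$ supported in $\mathcal B_j$ such that $\varphi_j(w_j)=0$, the function $\phi_\circ+\varphi_j$ satisfies* (5.7), *and $\partial^l\varphi_j=O(t^{9-3l})$ for $0\le l\le3$.*

*Proof.* Let $q$ be the quadratic polynomial with $q(w_j)=0$ for which $\phi_\circ+q$ satisfies (5.7). By (5.4), $\partial q(w_j)=O(t^6)$ and $\partial^2q=O(t^3)$. Hence $\partial^lq=O(t^{9-3l})$ on $\mathcal B_j$.

Fix a smooth function $\chi$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. Set

$$\varphi_j(w):=\chi\Big(\frac{w-p_j}{c_1t^3}\Big)q(w).$$

Since $t^{7/2}<c_1t^3/2$, the cutoff equals $1$ near $w_j$. The product rule gives the derivative bounds. □

Next we show that the residual test essentially determines the direction.

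**LEMMA 5.3.** *Let $f=\frac12|u|^2+\phi(w)$, where $\phi$ satisfies* (5.7). *Then $\mathcal H_j$ is positive definite, and*

$$\Lambda^{-1}c_0t^4\le\|g_j\|\le2\Lambda C_0t^4. \tag{5.8}$$

*Every $\Delta=(\Delta_u,\Delta_w)$ that satisfies* (3.1) *also satisfies* (3.2), *and*

$$\Delta_u=-u_j+O(t^6),\qquad\Delta_w=v+O(t^4),\qquad-\langle g_j,\Delta\rangle\le C_1t^8. \tag{5.9}$$

*The constants in* (5.9) *do not depend on $K_2$.*

*Proof.* We have $\partial f(x_j)=\zeta$ and $\mu v=O(t^6)$, which gives (5.8). The matrix of the Hessian form is

$$B=\begin{pmatrix}I+O(t^4)&O(t^4)\\O(t^4)&\mu I\end{pmatrix}.$$

Its first diagonal block is positive definite, and so is the Schur complement $\mu I+O(t^8)$. Hence $B$ is positive definite.

Since $\eta_j\le\|g_j\|$, the test (3.1) implies $B\Delta+\zeta=O(t^8)$. The two block rows give

$$\Delta_u=-u_j+O(t^4|\Delta|+t^8),\qquad\Delta_w=v+O(|\Delta_u|+t^4).$$

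Thus $|\Delta|=O(t^2+t^4|\Delta|)$, so $|\Delta|=O(t^2)$. The first two estimates in (5.9) follow. They yield

$$-\langle g_j,\Delta\rangle=-\zeta^T\Delta=|u_j|^2+\mu|v|^2+O(t^{10})\le C_1t^8 .$$

On the other hand, (5.8) and the choice of $M$ give

$$\eta_j\|\Delta\|^2\le2\Lambda^3C_0t^4|\Delta|^2=\mu|v|^2+O(t^{10}).$$

Because $|u_j|^2\ge c_0^2t^8$, the test (3.2) holds. □

For the rest of this subsection, let $\Delta$ be any such vector, and put $x_{j+1}:=R_{x_j}(h_j\Delta)$. All points $R_{x_j}(\tau\Delta)$ with $0\le\tau\le1$ lie within $O(t^2)$ of $(0,0,\gamma(s_j))$, and hence in the interior of $U$.

**LEMMA 5.4.** *We have $|w_{j+1}-p_{j+1}|\le t_{j+1}^{7/2}$. For a short step,*

$$u_{j+1}=(1-t)u_j+O(t^6). \tag{5.10}$$

*For a long step,*

$$4c_0t_{j+1}^4\le|u_{j+1}|\le\tfrac12C_0t_{j+1}^4. \tag{5.11}$$

*Proof.* By (5.1) and (5.9),

$$w_{j+1}=w_j+h_jv+O(t^4)=p_{j+1}+O(t^4).$$

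This proves the first claim, since $t_{j+1}\ge\beta t$. For a short step, $u_{j+1}=u_j+t\Delta_u+O(t^2|\Delta|^2)$, which gives (5.10).

For a long step, (5.6) and (5.9) give $\Delta=\ell e_y+O(t^{8/3})$. Therefore

$$u_{j+1}=u_j+\Delta_u+Q_{x_j}^u(\Delta)+O(t^6)=\ell^2Q_{x_j}^u(e_y)+O(t^{14/3}).$$

The norm of the leading term lies between $6c_0t^4$ and $2\vartheta t^4=\frac13C_0(\beta t)^4$. This proves (5.11). □

It remains to check that the line search selects $h_j$.

**LEMMA 5.5.** *If $K_2$ and then $m_0$ are sufficiently large, the following hold.*

(a) $f_\circ(x_{j+1})-f_\circ(x_j)\le\sigma h_j\langle g_j,\Delta\rangle$.

(b) *If $\tau\in\{1,\beta,\beta^2,\dots\}$ and $\tau>h_j$, then $\hat x=(\hat u,\hat w):=R_{x_j}(\tau\Delta)$ satisfies $f_\circ(\hat x)>f_\circ(x_j)$, and $\hat w$ lies in none of the balls $\mathcal B_0,\mathcal B_1,\dots$.*

*Proof.* (a) The quantity $\frac12(|u_{j+1}|^2-|u_j|^2)$ is at most $O(t^{10})$ for a short step and at most $\frac12C_0^2t^8$ for a long step. In both cases it is at most $\frac12C_0^2h_jt^8$. Apply (5.4) at $w_j$ and $w_{j+1}$, and note that $h_jt^8\ge t^9$. This gives

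$$f_\circ(x_{j+1})-f_\circ(x_j)\le\big(\tfrac12C_0^2-K_1+o(1)\big)h_jt^8\le-C_1h_jt^8 .$$

Now (a) follows from (5.9).

(b) Only short steps occur here. Since $t$ is a power of $\beta$, we have $\tau\ge t/\beta$. Put $r:=\tau t^2$, so that $t^3\le\beta r$ and $r\le t^2$. By (5.1), (5.5), and (5.9),

$$\hat u=u_j+O(\tau t^4),\qquad\hat w=(\hat y,\hat z)=p_j+\frac\tau t(p_{j+1}-p_j)+O(t^{1/2}r). \tag{5.12}$$

Let $i$ be the index of the current strip. The numbers $y_j^*$ and $y_{j+1}^*$ are its opposite edges, so

$$|\hat y-\beta^i|=2br-bt^3+o(r).$$

It follows that

$$bt^3+b(1-\beta)r\le|\hat y-\beta^i|\le3bt^2 .$$

Thus $\hat y\in I_i$, and its distance from the complement of $I_i$ is at least $3bt^2$. The only points of $S$ in $I_i$ are the two edges. Consequently,

$$\mathrm{dist}(\hat y,S)\ge b(1-\beta)r>c_1t^3 .$$

This excludes $\hat w$ from the balls of strip $i$. The relation $\hat y\in I_i$ excludes it from all other balls.

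Next, (5.12) and Lemma 2.1 give $|\hat z-\gamma(s_j)|\le(A+1)r$. Since $\tau t^8=rt^6\le r^3$, (5.12) also gives

$$\tfrac12|\hat u|^2\ge\tfrac12|u_j|^2-C_2r^3,$$

with $C_2$ independent of $K_2$. Combining these estimates with (2.2), (5.3), and (5.4), we obtain

$$f_\circ(\hat x)-f_\circ(x_j)\ge\Big(\tfrac18K_2b^3(1-\beta)^3-K_1A_1(A+1)^3-C_2-o(1)\Big)r^3 .$$

Choose $K_2$ so that the constant part of the bracket is at least $1$. Then take $m_0$ large. □

### 5.3. The slow run

**THEOREM 5.6.** *Suppose that Assumption* 5.1 *holds, and fix $\beta,\eta,\sigma$. There are constants $c,C>0$ with the following property. For every admissible inner solver and every nonincreasing sequence $a_j\ge0$ with $\sum a_j^{9/4}\le1$, there are $x_0\in U$ and $\phi$ with $\|\phi\|_{C^{2,1}(\mathbb R^5)}\le C$ such that, if $f=\frac12|u|^2+\phi(w)$ on $U$, the run of Algorithm* 3.1 *from $x_0$ satisfies:*

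(i) *$\|g_j\|\ge c\,a_j$ for all $j$;*

(ii) *every $\mathcal H_j$ is positive definite, and every iteration is a Newton iteration;*

(iii) *for every $J\ge1$, the first $J$ iterations test at least $cJ\log J$ trial points, all of them in $U$.*

*Proof.* Take $w_0=p_0$ and any $u_0$ with $|u_0|=4c_0t_0^4$. We construct $x_j$ and $\varphi_j$ inductively. Suppose that $x_0,\dots,x_j$ satisfy (5.5), and let $\varphi_0,\dots,\varphi_j$ be given by Lemma 5.2. Suppose also that the algorithm generates $x_0,\dots,x_j$ by Newton iterations with stepsizes $h_0,\dots,h_{j-1}$ when applied to

$$f_j:=f_\circ+\varphi_0+\dots+\varphi_j .$$

The balls are disjoint, so (5.7) holds for $f_j$, and $f_j(x_j)=f_\circ(x_j)$. By Lemma 5.3 and admissibility, the solver returns a vector $\Delta_j$ that passes both tests.

By Lemma 5.5(b), $f_j=f_\circ$ at all trial points with $\tau>h_j$, and these points are rejected. By Lemma 5.4, the trial point $x_{j+1}$ with $\tau=h_j$ has $w_{j+1}\in\mathcal B_{j+1}$. So $f_j=f_\circ$ there as well, and Lemma 5.5(a) shows that $x_{j+1}$ is accepted.

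We check (5.5) for $x_{j+1}$. The bound on $w_{j+1}$ is in Lemma 5.4. At the first index of a round of scale $t$, the component $\bar u$ satisfies $4c_0t^4\le|\bar u|\le\frac12C_0t^4$, by (5.11) or by the choice of $u_0$. After $l\le1/(2t)$ short steps, (5.10) gives

$$u=(1-t)^l\bar u+O(t^5),\qquad\tfrac12\le(1-t)^l\le1 .$$

Hence $c_0t^4\le|u|\le C_0t^4$ throughout the round.

Now add $\varphi_{j+1}$. It vanishes near all earlier iterates and rejected trial points, and $\varphi_{j+1}(w_{j+1})=0$. It therefore changes none of the data used so far. The algorithm applied to $f_{j+1}$ generates $x_0,\dots,x_{j+1}$, which completes the induction.

Set $\phi:=\phi_\circ+\sum_j\varphi_j$. The corrections have disjoint supports, their $C^2$ norms tend to zero, and their third derivatives are uniformly bounded. So the series converges in $C^2$, and $\|\phi\|_{C^{2,1}}\le C$. Later corrections do not affect earlier data, so the run on $f$ is the one just constructed. This proves (ii), and (i) follows from (5.8) and (5.2).

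For (iii), at least half of the first $J$ steps are short. At most $J^{9/10}$ steps have $t_j\ge J^{-1/10}$, because $\sum_jt_j^9\le s_*\le1$. Every other short step has stepsize $t_j<J^{-1/10}$, and so tests at least $\log J/(10\log(1/\beta))$ points. This proves (iii) for large $J$. Decreasing $c$ covers the remaining $J$. □

Multiplying $f$ by a fixed cutoff gives compactly supported examples on every Riemannian manifold of dimension at least six, for every smooth retraction. In $\mathbb R^6$ with a direct solver, (ii) shows that these runs are those of the classical Newton method with Armijo backtracking.

## 6. Total Energy Functions with Slow Convergence

We now realize the examples within problem (1.1), where only a function of the density may be added. The required chart comes from the ground state of the kinetic energy.

**LEMMA 6.1.** *Let $n\ge7$, $1\le k<n$, and $\alpha>0$. There are a smooth compactly supported function $\Phi_0$ on $\mathbb R^n$ and a chart $(u,w)$ of $\mathcal Q$ such that Assumption* 5.1 *holds, $w-(\rho_1,\dots,\rho_5)$ is constant, and $E_{\Phi_0}=\frac12|u|^2$ on the chart.*

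*Proof.* Let the columns of $X_\circ$ be normalized eigenvectors for the $k$ smallest eigenvalues of $L$. The eigenvalues of $L$ are simple, so $[X_\circ]$ is a nondegenerate minimizer of $T:=\frac12\mathrm{tr}(X^TLX)$ on $\mathcal Q$.

Up to a common factor, $(X_\circ)_{il}=\sin(l\theta_i)$ with $\theta_i=i\pi/(n+1)$. The quotient $\sin(l\theta)/\sin\theta$ is a polynomial of degree $l-1$ in $\cos\theta$. Hence any $k$ rows of $X_\circ$ are linearly independent.

We claim that $\mathrm D\rho$ has rank $n-1$ at $[X_\circ]$. A vector $\nu$ is orthogonal to its range exactly when $\mathrm{tr}(Z^T\mathrm{Diag}(\nu)X_\circ)=0$ for all $Z$ with $X_\circ^TZ=0$. This says that $\mathrm{Diag}(\nu)$ leaves $\mathrm{span}(X_\circ)$ invariant.

Suppose that $\nu$ is not constant, and let $\mathcal I$ be the set of indices at which it takes one of its values. The coordinate projections onto $\mathcal I$ and its complement are polynomials in $\mathrm{Diag}(\nu)$. So they split $\mathrm{span}(X_\circ)$ into a direct sum. Counting dimensions gives

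$$k=\min\{k,|\mathcal I|\}+\min\{k,n-|\mathcal I|\}.$$

The right-hand side exceeds $k$, since $1\le|\mathcal I|\le n-1$ and $k<n$. Thus $\nu$ is constant. As $\sum_i\rho_i=k$, the claim follows.

Therefore $q:=(\rho_i-\rho_i(X_\circ))_{i=1}^{n-1}$ can be completed to a chart $(p,q)$ centered at $[X_\circ]$. The coordinate $p$ is absent if $k\in\{1,n-1\}$. Apply Lemma 2.3 to $T$. The second term of (1.1) depends on $q$ alone, so we obtain

$$E_0=\tfrac12|\tilde p|^2+F(q)$$

with $F$ smooth.

Write $q=(w,q')$, where $w=(y,z)\in\mathbb R^5$ and $q'\in\mathbb R^{n-6}$. Set

$$u:=(\tilde p,\ q'+\delta y^2e_1),\qquad\delta\in\{0,1\}.$$

By the observation following Assumption 5.1, one of the two values of $\delta$ satisfies that assumption. Finally, let

$$\Phi_0:=\tfrac12|q'+\delta y^2e_1|^2-F(q)$$

near $\rho(X_\circ)$, extend it by a cutoff, and shrink the chart. □

**THEOREM 6.2.** *Fix $n\ge7$, $1\le k<n$, $\alpha>0$, and the parameters $\beta,\eta,\sigma$. There are $c,C,\varepsilon_0>0$ such that the following hold for Algorithm* 3.1 *on $\mathcal Q$ with any admissible inner solver.*

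(a) *For every nonincreasing sequence $a_j\ge0$ with $\sum a_j^{9/4}\le1$, there are a function $\Phi$ with $\|\Phi\|_{C^{2,1}(\mathbb R^n)}\le C$ and a starting point such that the run on $E_\Phi$ has $\|g_j\|\ge c\,a_j$ for all $j$. The Hessian is positive definite at every iterate, and no gradient iteration occurs.*

(b) *For every $0<\varepsilon\le\varepsilon_0$, there are a polynomial $\Phi$ with $\|\Phi\|_{C^{2,1}([0,1]^n)}\le C$ and a starting point such that the run on $E_\Phi$ has*

$$N(\varepsilon)\ge c\,\varepsilon^{-9/4},\qquad N_f(\varepsilon)\ge c\,\varepsilon^{-9/4}\log(1/\varepsilon).$$

*Proof.* Apply Theorem 5.6 in the chart of Lemma 6.1, and put $\Phi:=\Phi_0+\phi(w)$. This is a function of $\rho$, and $E_\Phi=\frac12|u|^2+\phi(w)$ on the chart. Since $\Phi_0$ is fixed, the data of $\Phi$ available to the solver are determined by those of $E_\Phi$. This proves (a).

For (b), let $c'$ be the constant $c$ of Theorem 5.6, and let $J:=\lfloor(c'/(2\varepsilon))^{9/4}\rfloor$. Take $a_j=J^{-4/9}$ for $j<J$ and $a_j=0$ otherwise. Then $\|g_j\|\ge2\varepsilon$ for $j<J$, so $N(\varepsilon)\ge J$. Theorem 5.6(iii) gives $N_f(\varepsilon)\ge c'J\log J$.

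The first $J$ iterations use only the values and first two derivatives of $\Phi$ at finitely many densities. By Lemma 2.4, we may replace $\Phi$ by a polynomial of bounded norm that has the same data there. This leaves those iterations unchanged. □

Part (b) matches both counts in Theorem 4.4 up to constant factors. Part (a) gives the exact statement for a single objective.

**COROLLARY 6.3.** *Fix the data of Theorem* 6.2 *and an admissible inner solver, and let $a_j\ge0$ be nonincreasing. There are $c>0$, $\Phi\in C^{2,1}(\mathbb R^n)$, and a run on $E_\Phi$ with $\|g_j\|\ge c\,a_j$ for all $j$ if and only if $\sum a_j^{9/4}<\infty$. In particular, there are one such $\Phi$ and one starting point for which*

$$N(\varepsilon)\ge\frac{c\,\varepsilon^{-9/4}}{\log^2(1/\varepsilon)}\qquad\text{for all sufficiently small }\varepsilon,$$

*whereas steepest descent with the same line search needs $O(\varepsilon^{-2})$ iterations on $E_\Phi$ from every starting point.*

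*Proof.* If $\|g_j\|\ge c\,a_j$ for all $j$, then $\min_{i\le j}\|g_i\|\ge c\,a_j$, and (4.7) gives summability. The converse is Theorem 6.2(a) after rescaling. For the last assertion, take $a_j=\big((j+2)\log^2(j+2)\big)^{-4/9}$ and use Corollary 4.5. □

## 7. Conclusions

For objectives with Lipschitz Hessian, the global convergence theorem of [22] can be strengthened to an $O(\varepsilon^{-9/4})$ iteration bound. The exponent cannot be lowered, even for energies of the form (1.1) with any fixed $n\ge7$ and $1\le k<n$, and even with exact or preconditioned inner solves. The loss relative to steepest descent comes from the descent test (3.2), which admits directions that force stepsizes of order $\varepsilon^{1/4}$. The cubic test of Corollary 4.5 excludes them.

Our density functionals are nonlocal and are built for the purpose. We have not determined the sharp exponent for the quartic energy $E_0$, for local exchange-correlation functionals, or for manifolds of dimension below six.
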